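# Sharp Lower Bounds on the Size of Probability-Matching Predictors for the Generalised Pareto Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds are derived for the size of any prediction which, given $N\ge3$ data points, is exceeded by the next point with probability at most $1/T$ under every three-parameter Generalised Pareto Distribution (GPD). Such a predictor can be location- and scale-invariant and have a finite mean on uniformly distributed data if and only if $T<(N+1)N^{N-1}/N!$. Without invariance, the threshold lies between $e^N$ and $e^{N+1/(N+1)}$. The thresholds are found for moments of every positive order, and randomisation does not move them.

An invariant predictor with no fitted constants is then constructed. For fixed $N$ its exceedance probability is $(1+O(T^{-1/(N-2)}))/T$, uniformly over all GPDs. As $T\to\infty$, its logarithm on uniform data is, to leading order, stochastically the smallest among invariant predictors which match probability uniformly in this limit and never fall below the data maximum.

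## 1 Introduction

A prediction of the "1 in $T$" event should be exceeded about once in $T$ trials. If something is to be built to the predicted level, it should also be no higher than necessary. This paper determines how large the first requirement forces the prediction to be, when the data are independent draws from a GPD whose location, scale and tail parameter $\xi$ are all unknown.

The starting point is McRobie (2013a), where invariant predictors were built from as few as three points. A family of power laws was derived to match probability as $\xi\to\infty$, and a second family to match as $\xi\to-\infty$. One member of each was selected, with equal exponents for convenience, and the two were blended using numerically fitted constants. Simulations showed close matching for extrapolation factors $T/(N+1)$ up to about 100. Other approximately matching predictors were given by McRobie (2014a,b), and Jewson et al. (2025) pursue the same aim through the choice of prior. Pasche et al. (2025) use GPD extrapolation to obtain conformal prediction bounds beyond the data.

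The power-law predictions can be enormous even when the data are innocuous, and one might hope that a better choice of function would cure this. We show that, in two precise senses, it cannot. On uniform data, no invariant predictor with the required exceedance guarantee has more finite moments than the equal-exponent power law. In particular there is a *horizon*, a return level from which onwards every such predictor has infinite mean. Also, as $T\to\infty$, no uniformly matching invariant predictor improves on the typical logarithmic size of that power law. We then construct a predictor which is never larger than the power law, and whose matching error tends to zero over the whole range of $\xi$ as $T$ grows.

The closest work on size is that of Müller and Wang (2017), who compute confidence intervals of small average expected length from a fixed number of upper order statistics, with $\xi$ confined to a bounded interval. Impossibility results of a related kind go back to Bahadur and Savage (1956) and Gleser and Hwang (1987). In their problems the obstruction is present at every confidence level. Here, finite predictions exist at every level, and the mean becomes infinite at a threshold which can be calculated. The longer derivations are collected in the appendices.

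## 2 The Normalised Data and Their Spacings

A GPD variable can be written as $\mu+\sigma Q(E)$, where $E$ is standard exponential. We use

$$Q(z)=\frac{e^{\xi z}-1}{\xi},\qquad \eta(z)=\frac{Q(z)}{Q'(z)}=\int_0^z e^{-\xi v}\,dv,$$

with $Q(z)=z$ at $\xi=0$. For $z>0$, $\eta(z)$ increases with $z$ and decreases with $\xi$.

Let $X_1<\dots<X_N$ be the ordered data and $x_{next}$ the next point. Throughout, $N\ge3$ and $d=N-2$. Following McRobie (2013a), put

$$t_j=\frac{X_{j+1}-X_1}{X_N-X_1}\quad(1\le j\le d+1),\qquad s=\frac{x_{next}-X_1}{X_N-X_1}.$$

We also need the logarithmic coordinates

$$w_j=\log\frac{t_{j+1}}{t_j},\qquad W=\sum_{j=1}^d jw_j=-\sum_{j=1}^d\log t_j,\qquad L=\sum_{j=1}^d(N-j)w_j .$$

Probabilities and expectations for data uniform on $[0,1]$ are written $\mathbb P_{\rm u}$ and $\mathbb E_{\rm u}$. For such data, $t_1,\dots,t_d$ form an ordered uniform sample independent of $(X_1,X_N)$. Thus $\mathbf w$ has density $d!\,e^{-W}$ on $(0,\infty)^d$, and $W$ is distributed as $\Gamma_d$, a gamma variable with shape $d$ and unit scale.

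The event $x_{next}>X_N$ has probability $1/(N+1)$ and is independent of the order statistics of all $N+1$ points. Let $\mathbb P$ and $\mathbb E$ refer to GPD sampling conditional on this event. By Rényi (1953), the successive gaps between the $N+1$ underlying exponentials are independent exponentials. From the bottom up, we call them

$$A\ \ (\text{rate }N),\qquad Z_1,\dots,Z_d\ \ (\text{rates }N-1,\dots,2),\qquad B\ \ (\text{rate }1).$$

Put $S=\sum Z_j$ and $V=\sum jZ_j$. Since $(\log Q)'=1/\eta$, each of $w_1,\dots,w_d,\log s$ is the integral of $1/\eta$ across the corresponding gap. Hence

$$\frac{V}{\eta(A+S)}\le W\le\frac{V}{\eta(A)},\qquad \frac{B}{\eta(A+S+B)}\le\log s\le\frac{B}{\eta(A+S)}. \tag{1}$$

## 3 Statement of the Problem

A *predictor* $x_T$ is a real measurable function of the ordered data and, if it is randomised, of an independent uniform random number. Any dependence on the order of arrival can be absorbed into that number. We take $T>N+1$ and write $K=T/(N+1)$ for the extrapolation factor. A predictor is *safe* if $\Pr(x_{next}>x_T)\le1/T$ for every $(\mu,\sigma,\xi)$.

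An *invariant predictor* will mean one of the form

$$x_T=X_1+(X_N-X_1)s_T,\qquad s_T\ge1,$$

where $s_T$ depends only on $\mathbf t$ and the random number. The convention $s_T\ge1$ is that of McRobie (2013a). Replacing $s_T$ by $\max(s_T,1)$ preserves both safety and finiteness of moments. The exceedance probability $P_\xi$ of an invariant predictor depends only on $\xi$, and

$$TP_\xi=K\,\mathbb P(s>s_T).$$

The problem is to find how small $x_T$ can be on uniform data if it is safe, or if $TP_\xi$ is close to one for every $\xi$.

The benchmark is the equal-exponent power law

$$s_T=\prod_{j=1}^d t_j^{-\lambda}=e^{\lambda W},\qquad\text{where}\quad k(\lambda)=K,\qquad k(\gamma)\equiv\prod_{j=1}^d\Big(1+\frac{j\gamma}{N-j}\Big). \tag{2}$$

The symbol $\lambda$ always denotes this positive root, which is tabulated in Table 1 of McRobie (2013a). As $T\to\infty$ we have $\lambda^d\sim(N-1)K$.

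For any $c,\gamma\ge0$, Eqn. (1) gives

$$\mathbb P(\log s>c+\gamma W)\le\mathbb P\big(B>c\,\eta(A)+\gamma V\big)=\frac{\mathbb E\,e^{-c\eta(A)}}{k(\gamma)}. \tag{3}$$

Taking $c=0$ proves that the power law is safe, as McRobie's simulations indicated. This step is the convexity comparison of Hanson and Koopmans (1964) and Barlow and Proschan (1966), applied on a logarithmic scale. Eqn. (1) also gives $W/\xi\to V$ and $(\log s)/\xi\to B$ as $\xi\to\infty$, so for the power law $TP_\xi\to1$ in that limit.

## 4 The Horizon for Invariant Predictors

For $p>0$ define

$$K_p=k(1/p),\qquad T_p=(N+1)K_p,\qquad H=1+\tfrac12+\dots+\tfrac1d .$$

**Theorem 1.** *Let $N\ge3$, $T>N+1$ and $p>0$.*

*(a) If an invariant predictor has $P_\xi\le1/T$ at some $\xi>0$, then*

$$\mathbb E_{\rm u}s_T^p\ \ge\ \frac{e^{-pNH}}{(N-1)K_p}\ \xi^{N-2}\Big(\frac{T}{T_p}\Big)^{p\xi}. \tag{4}$$

*(b) A safe invariant predictor with $\mathbb E_{\rm u}s_T^p<\infty$ exists if and only if $T<T_p$. The power law (2) is then an example.*

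*(c) Suppose $T\ge T_p$. Among invariant predictors with $P_\xi\le1/T$ for all $\xi\le\bar\xi$, the infimum of $\mathbb E_{\rm u}s_T^p$ is of exact order $\bar\xi^{\,N-2}(T/T_p)^{p\bar\xi}$ as $\bar\xi\to\infty$.*

*(d) Suppose $T<T_p$. For every $\epsilon>0$ there is a randomised invariant predictor with $\mathbb E_{\rm u}s_T^p<\infty$ and $1-\epsilon\le TP_\xi\le1$ for all $\xi$.*

The proof is in Appendix 1. Informally, uniform data have density proportional to $e^{-W}$, so a finite $p$-th moment keeps $\log s_T$ below about $W/p$ on almost all of the region where $\mathbf w$ is large. Heavy-tailed samples lie in that region, and a prediction of that size can deliver only the return level $T_p$.

For the mean, the product simplifies to

$$T_1=(N+1)\frac{N^{N-1}}{N!}\sim\frac{e^N}{\sqrt{2\pi N}}. \tag{5}$$

The condition $T<T_p$ is the same as $p<1/\lambda$. McRobie's table of exponents is therefore also a table of limits on all safe invariant predictors. For example, at $N=7$ and $K=1024$ it gives $\lambda=3.8157$, so no such predictor has a finite moment even of order $0.27$. With seven points, a finite mean requires $K<7^5/720\approx23.3$.

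Part (c) gives the value of a known upper bound on $\xi$. Below the horizon, the least attainable moment stays bounded as that knowledge is withdrawn. Above the horizon it grows exponentially.

## 5 Predictors without Invariance

A predictor could be tailored to the location and scale of the uniform data on which its size is measured, whilst remaining safe everywhere. The gain from this can also be found exactly. Define

$$\pi(c,\gamma)=Ne^{-(N+1)c}\int_0^c e^v\Big(\int_0^v e^{(1-\gamma)z}dz\Big)^{N-1}dv,\qquad \frac1{T_p^*}=\max_{c>0}\pi(c,1/p). \tag{6}$$

**Theorem 2.** *If $T>T_p^*$, every safe predictor has $\mathbb E_{\rm u}\max(x_T,0)^p=\infty$. If $T<T_p^*$, there is a safe non-randomised predictor with $\mathbb E_{\rm u}|x_T|^p<\infty$. For the mean,*

$$e^N\le T_1^*\le e^{N+1/(N+1)}.$$

The proof is in Appendix 2. By (5), abandoning invariance extends the horizon for the mean only by a factor of order $\sqrt N$.

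**Table 1.** Horizons for safe predictors on uniform data (rounded).

| $N$ | Variance, invariant ($T_2$) | Mean, invariant ($T_1$) | Mean, any predictor ($T_1^*$) |
|---|---|---|---|
| 3 | 5 | 6 | 20 to 26 |
| 7 | 53.6 | 186.7 | 1096 to 1243 |
| 15 | $9.47\times10^3$ | $3.57\times10^5$ | $3.26\times10^6$ to $3.48\times10^6$ |

## 6 The Limit $T\to\infty$

An infinite moment may be caused by rare samples. The next result shows that the prediction must be large on typical samples too.

**Theorem 3.** *Fix $N\ge3$, and let $s_T$ be an invariant predictor for each $T$. If $\sup_\xi|TP_\xi-1|\to0$ as $T\to\infty$, then for every $y>0$*

$$\limsup_{T\to\infty}\ \mathbb P_{\rm u}(\log s_T\le\lambda y)\ \le\ \Pr(\Gamma_d\le y). \tag{7}$$

*If instead the predictors are safe, (7) holds with $\Pr(\Gamma_d\le\beta y)$ on the right, where $\beta=e\,(d!)^{1/d}/d$.*

The proof is in Appendix 3. In either case $\log s_T$ is at least of order $T^{1/(N-2)}$ in probability, although the data never exceed 1.

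The power law has exactly the distribution on the right of (7), but it is conservative at finite $\xi$. To show that (7) is sharp we need a predictor which is no larger and which matches across all $\xi$.

## 7 A Predictor That Attains the Bound

### 7.1 Three data points

For $N=3$, write $t=t_1$ and define $s_T>1$ by

$$\frac{\log s_T}{\log(1/t)}\ +\ 3\,\frac{\log\big(s_T/(s_T-t)\big)}{\log\big((s_T-t)/(s_T-1)\big)}\ =\ \frac T2-2 . \tag{8}$$

The right-hand side is $\lambda$. Keeping only the first term gives McRobie's heavy-tailed predictor. Keeping only the second gives, when $s_T-1\ll1-t$, approximately his bounded-tail predictor. Thus (8) combines the two limits by adding their defining statistics.

### 7.2 General sample size

For $l<X_2$ and $r>X_N$, put

$$D_-(l)=\sum_{i=2}^{N-1}\log\frac{X_N-l}{X_i-l},\qquad D_+(r)=\sum_{i=2}^{N-1}\log\frac{r-X_i}{r-X_N}.$$

Starting from $G_0=1$, define

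$$G_{m+1}(l,r)=\frac1{D_-(l)}\int_{X_N}^{r}\frac{G_m(l,r')}{r'-l}\,dr'+\frac N{D_+(r)}\int_l^{X_2}\frac{G_m(l',r)}{r-l'}\,dl'. \tag{9}$$

The prediction is the solution of

$$d!\,G_d(X_1,x_T)=\lambda^d, \tag{10}$$

which reduces to (8) when $N=3$.

**Theorem 4.** *For $N\ge3$ and $T>N+1$, Eqn. (10) defines a unique invariant predictor, with the following properties.*

*(a) It increases continuously with $T$, starting from the data maximum as $T\downarrow N+1$, and $s_T\le e^{\lambda W}$.*

*(b) For each $T$, $TP_\xi\to1$ both as $\xi\to\infty$ and as $\xi\to-\infty$.*

*(c) There is a constant $C_N$ such that $\sup_\xi|TP_\xi-1|\le C_NT^{-1/(N-2)}$.*

*(d) For $N=3$ and every $\xi$,*

$$1-\frac{16}T\ \le\ TP_\xi\ \le\ \frac{T(T+16)}{(T-4)^2}.$$

The proof is in Appendix 4. By (d), the three-point prediction at $T=4096$ has the intended exceedance probability to within a relative error of $0.6\%$ under every GPD.

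By (a), (c) and Theorem 3, $\lambda^{-1}\log s_T$ converges in distribution to $\Gamma_d$ on uniform data. Hence this one predictor attains (7) at every $y$. By (a), it also has a finite $p$-th moment on uniform data whenever $T<T_p$.

## 8 Other Distributions and Larger Samples

The infinite moments of Theorems 1 and 2 are not special to uniform data. If a density is bounded away from zero on some interval, the law of its samples dominates a positive multiple of the law of uniform samples on that interval. Safety is unaffected by an affine change of units. Thus $\max(x_T,0)^p$ has infinite expectation beyond the same horizons for normal or exponential data, and for any continuous density.

An invariant predictor may also be applied to the largest $N$ of $M$ GPD points. The top $N$ gaps among $M+1$ exponentials again have rates $N,\dots,1$. The results on invariant predictors, expressed in terms of $K$, therefore hold with $K=T/(M+1)$. For a predictor using only the top seven points, the limit of about $23.3$ on the extrapolation factor applies however long the record is.

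## 9 Summary

Guarding against every GPD has a cost on benign data, and this cost has been determined for moments at fixed $T$ and, for uniformly matching invariant predictors, for typical logarithmic size as $T\to\infty$. In both senses the equal-exponent power law cannot be improved upon within the invariant class. Its matching can be improved without any increase in size, by Eqn. (10).

The horizons grow exponentially with $N$, so they matter most when few order statistics are used. The predictor (10) is not claimed to be exact or safe at finite $T$ and $\xi$, and for $N>3$ the constant $C_N$ obtained here is too large to give useful numerical bounds. Theorem 2 leaves the single level $T=T_p^*$ undecided.

## Appendix 1: Derivation of the invariant horizon

In this appendix and Appendix 3, integration over $\mathbf w$ includes averaging over the random number, if there is one.

**Bounds on the exceedance probability.** Let $\alpha=1/\xi>0$. Under $\mathbb P$, the excesses of $X_2,\dots,X_N,x_{next}$ over $X_1$ are proportional to an ordered sample $y_1<\dots<y_N$ with survival function $(1+y)^{-\alpha}$. Substitute $y_{N-1}=\theta$ and $y_i=\theta t_i$, and integrate $y_N$ from $\theta s_T$ upwards. This gives

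$$\mathbb P(s>s_T)=N!\,\alpha^{N-1}\int d\mathbf t\int_0^\infty\theta^d\,(1+\theta s_T)^{-\alpha}\prod_{i=1}^{d+1}(1+\theta t_i)^{-1-\alpha}\,d\theta,$$

an integral form of the Lauricella expression in McRobie (2013a).

For a lower bound, use $1+\theta v\le(v/t_1)(1+\theta t_1)$, valid for $v\ge t_1$, in every factor. For an upper bound, use $1+\theta v\ge\theta v$ in every factor except that containing $t_1$. The inner integral is then bounded by $t_1^{N\alpha}s_T^{-\alpha}\prod_{i=1}^dt_i^{-1-\alpha}$ multiplied respectively by

$$\mathrm{Beta}(N-1,N\alpha)\qquad\text{and}\qquad\mathrm{Beta}(1-(N-1)\alpha,N\alpha),$$

the latter for $\alpha<1/(N-1)$. Now $d\mathbf t=\prod t_i\,d\mathbf w$ and $t_1^{N}/\prod t_i=e^{-L}$. Therefore

$$c_\alpha I_\alpha\le\mathbb P(s>s_T)\le c'_\alpha I_\alpha,\qquad I_\alpha\equiv\int e^{-\alpha L}s_T^{-\alpha}\,d\mathbf w, \tag{11}$$

where

$$c_\alpha=(N-1)!\,\alpha^d\prod_{j=1}^d\Big(1+\frac{N\alpha}j\Big)^{-1},\qquad c'_\alpha=N!\,\alpha^{N-1}\mathrm{Beta}(1-(N-1)\alpha,N\alpha).$$

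Neither constant depends on the predictor, and both are asymptotic to $(N-1)!\,\alpha^d$ as $\alpha\to0$.

**Part (a).** Put $\rho=1/(1+p\xi)$, so that $\alpha(1-\rho)=p\rho$. The predictor cancels from the integral

$$J\equiv\int\big(e^{-\alpha L}s_T^{-\alpha}\big)^{1-\rho}\big(e^{-W}s_T^p\big)^\rho d\mathbf w=\int e^{-\rho(pL+W)}d\mathbf w=\frac{(\xi+1/p)^d}{(N-1)!\,K_p}.$$

Hölder's inequality gives $J\le I_\alpha^{1-\rho}(\mathbb E_{\rm u}s_T^p/d!)^\rho$. The hypothesis and (11) give $I_\alpha\le1/(Kc_\alpha)$. Hence

$$\mathbb E_{\rm u}s_T^p\ge d!\,J\,(JKc_\alpha)^{p\xi}.$$

Eqn. (4) follows from $d!\,J\ge\xi^d/((N-1)K_p)$ and $JKc_\alpha\ge(K/K_p)e^{-N\alpha H}$.

**Part (b).** If $T\ge T_p$, let $\xi\to\infty$ in (4). If $T<T_p$, then $p\lambda<1$, and the power law is safe with $\mathbb E_{\rm u}s_T^p=(1-p\lambda)^{-d}$.

**Part (c).** The lower bound is (4). For the upper bound take $s_T=q^{-\bar\xi}e^{\gamma W}$, with

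$$\gamma=\frac{1-1/\bar\xi}{p},\qquad q=\frac{K_p}K\Big(1-\frac d{\bar\xi}\Big)-\frac N{\bar\xi}.$$

For large $\bar\xi$ we have $0<q<1$ and $k(\gamma)\ge(1-d/\bar\xi)K_p$. Put $c=\bar\xi\log(1/q)$ and $v=e^{-\bar\xi A}$. For $\xi\le\bar\xi$,

$$\mathbb E\,e^{-c\eta(A)}\le\mathbb E\,q^{1-v}\le q+\mathbb E v\le q+N/\bar\xi.$$

By (3), $\mathbb P(s>s_T)\le1/K$. Finally, $\mathbb E_{\rm u}s_T^p=\bar\xi^{\,d}q^{-p\bar\xi}$, which has the stated order because $q=(T_p/T)(1-O(1/\bar\xi))$.

**Part (d).** Fix $\delta>0$ and choose $\gamma$ with $k(\gamma)\ge1/\delta$. Let $s'$ equal 1 with probability $1/K$, and $e^{\gamma W}$ otherwise. By (3), $\mathbb P(s>s')$ is within $\delta$ of $1/K$ for all $\xi$.

Let $s''=e^{\lambda W}$. By the limits at the end of Section 3, there are $\xi_0\ge1$ and $c$ such that, for all $\xi\ge\xi_0$,

$$|\mathbb P(s>s'')-1/K|\le\delta,\qquad\mathbb P(|\log(W/\xi)|>c)\le\delta.$$

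Draw $\Theta$ independently and uniformly from $[n,2n]$. Use $s'$ if $\log W\le\Theta$, and $s''$ otherwise. Then $s_T\le\exp(\gamma e^{2n})\,e^{\lambda W}$.

For $\xi\le\xi_0$, Eqn. (1) bounds $W$ by $V/\eta(A)$ evaluated at $\xi_0$. So for large $n$ the predictor equals $s'$ except with probability at most $\delta$. For $\xi\ge\xi_0$, replacing the test $\log W\le\Theta$ by $\log\xi\le\Theta$ changes the choice with probability at most $\delta+2c/n$. The replaced choice is independent of the data, so it yields a mixture of two probabilities, each within $\delta$ of $1/K$.

For large $n$, therefore, $|\mathbb P(s>s_T)-1/K|\le3\delta$ for all $\xi$. Carrying out this construction at a level $T'\in(T,T_p)$ with $T/T'>1-\epsilon$, and with $\delta$ small enough, proves (d). ∎

## Appendix 2: Derivation of the horizon without invariance

Let $E_1<\dots<E_N$ be the exponentials underlying the data, let $E_{next}$ underlie the next point, and put $Y_i=X_i-X_1$ for $2\le i\le N$. Probabilities here are unconditional. Substituting $v=c-E_1$ and $z_i=c-E_i$ shows that $\pi(c,\gamma)$ is the probability of the event

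$$E_N<c,\qquad E_{next}>c+\gamma\sum_{i=2}^N(c-E_i). \tag{12}$$

The function $\pi$ is continuous and at most $e^{-c}$. Its maximum over $c$ therefore exists and is continuous in $\gamma\ge0$.

**The lower bound.** Suppose $x_T$ is safe and $m=\mathbb E_{\rm u}\max(x_T,0)^p<\infty$. Fix $c>0$, draw $\nu$ uniformly from $[0,\frac12]$, and sample all the points from the GPD

$$x=\nu+\tfrac12e^{\xi(E-c)},\qquad \xi=1/\alpha>0.$$

Given $E_1$, the $Y_i$ form an ordered sample from a density of the form $\alpha\theta(1+\theta y)^{-1-\alpha}$, which is at most $\alpha/y$. They do not involve $\nu$, so given the $Y_i$, the density of $X_1$ is at most 2. The ordered data thus have density at most $2(N-1)!\,\alpha^{N-1}/\prod Y_i$. Ordered uniform data have density $N!$, and so

$$\Pr\Big(\text{all data lie in }[0,1],\ x_T>\prod Y_i^{-1/p}\Big)\le\frac2N\,\alpha^{N-1}m .$$

All data lie in $[0,1]$ when $E_N<c$. Averaging the safety inequality over $\nu$ gives

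$$\frac1T\ge\Pr\Big(E_N<c,\ x_{next}>\prod Y_i^{-1/p}\Big)-\frac2N\,\alpha^{N-1}m.$$

As $\xi\to\infty$, we have $\xi^{-1}\log Y_i\to E_i-c$, and $\xi^{-1}\log x_{next}\to E_{next}-c$ whenever $E_{next}>c$. Fatou's lemma and (12) give $1/T\ge\pi(c,1/p)$. Since $c$ was arbitrary, $T\le T_p^*$.

**The construction.** Let $T<T_p^*$. Choose $0<\gamma<1/p$ and $\delta>0$ with $\max_c\pi(c,\gamma)+2\delta\le1/T$. If $Y_N\le1$, predict

$$x_T=X_1+C\prod_{i=2}^NY_i^{-\gamma},\qquad C\ge2^{1+\gamma(N-1)}.$$

Otherwise use the power law for return level $1/\delta$. The second case contributes at most $\delta$ to the exceedance probability, and never occurs on uniform data. The $p$-th moment is finite because $p\gamma<1$.

Choose $\xi_0>0$ with $\Pr(\xi_0(E_2-E_1)<\log2)\le\delta$. An exceedance in the first case implies $s>C$. For $\xi\le\xi_0$ this has probability at most $\delta$ once $C$ is large, by (3).

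For $\xi>\xi_0$, write the GPD as a constant plus $2e^{\xi(E-c)}$, with $c$ real. Outside an event of probability at most $\delta$,

$$e^{\xi(E_i-c)}\le Y_i\le2e^{\xi(E_i-c)},\qquad x_{next}-X_1\le2e^{\xi(E_{next}-c)}.$$

An exceedance with $Y_N\le1$ then implies (12), up to a null set, and (12) is impossible if $c\le0$. The predictor is therefore safe.

**The mean.** Since $e^v\le e^c$ in (6), $\pi(c,1)\le(ce^{-c})^N\le e^{-N}$. Jensen's inequality for the density $Nv^{N-1}$ on $[0,1]$ gives $\pi(1,1)\ge e^{-(N+1)+N/(N+1)}$. These are the stated bounds on $T_1^*$. ∎

## Appendix 3: The typical size of the prediction

Let $\nu_T[0,y]$ be the volume of the set where $\log s_T+L\le\lambda y$. Fix $a>0$ and take $\xi=\lambda/a$ in (11). Since $K\sim\lambda^d/(N-1)$,

$$TP_\xi=(1+o(1))\,d!\,a^d\int_0^\infty e^{-ay}\,\nu_T(dy). \tag{13}$$

Under uniform matching, these Laplace transforms converge to $1/(d!\,a^d)$ for every $a>0$. By the extended continuity theorem (Feller 1971, Section XIII.1), such convergence implies convergence of the cumulative measures at continuity points of the limit. Thus

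$$\nu_T[0,y]\to\frac{y^d}{(d!)^2}=\operatorname{vol}\{W\le y\}.$$

The density $d!\,e^{-W}$ decreases with $W$, so among all sets of a given volume, a sublevel set of $W$ has the greatest probability. Consequently

$$\limsup_{T\to\infty}\mathbb P_{\rm u}(\log s_T+L\le\lambda y)\le\Pr(\Gamma_d\le y).$$

Since $L/\lambda\to0$ in probability and the right-hand side is continuous in $y$, (7) follows.

For safe predictors, take $a=d/y$ in (13). Then

$$\nu_T[0,y]\le(1+o(1))\frac{e^{ay}}{d!\,a^d}=(1+o(1))\frac{(\beta y)^d}{(d!)^2},$$

and the same comparison of volumes applies. ∎

## Appendix 4: Probability performance of the new predictor

**Part (a).** The kernels in (9) are the reciprocals of

$$(r-l)D_-(l)=\sum_{i=2}^{N-1}\int_{X_i}^{X_N}\frac{r-l}{y-l}\,dy,\qquad(r-l)D_+(r)=\sum_{i=2}^{N-1}\int_{X_i}^{X_N}\frac{r-l}{r-y}\,dy. \tag{14}$$

Both kernels are positive, continuous and bounded. The second increases with $r$ and vanishes as $r\downarrow X_N$. By induction, each $G_m$ with $m\ge1$ is continuous, strictly increasing in $r$, and tends to zero as $r\downarrow X_N$. It is also unchanged by an increasing affine map of all the points.

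Dropping the second term of (9), and noting that $D_-(X_1)=W$, gives

$$d!\,G_d(X_1,x)\ge\Big(\frac1W\log\frac{x-X_1}{X_N-X_1}\Big)^d.$$

So (10) has a unique solution, and (a) holds.

**Transfer to the exponential scale.** Put

$$\kappa(a,b)=\frac{\eta(a)}{\eta(a+b)}\in(0,1).$$

This decreases with $b$. It increases with $a$ because $\eta'/\eta=1/Q$ is decreasing. For $l=Q(z_1)<y=Q(z)<r=Q(z_2)$,

$$\frac{Q'(z_2)}{Q'(z)}\,\frac{y-l}{r-l}=\kappa(z-z_1,z_2-z),\qquad\frac{Q'(z_1)}{Q'(z)}\,\frac{r-y}{r-l}=1-\kappa(z-z_1,z_2-z). \tag{15}$$

The first identity follows from $(Q(z)-Q(z_1))/Q'(z)=\eta(z-z_1)$. The two left-hand sides sum to one because $Q'=1+\xi Q$ is affine in $Q$.

For functions $\varphi,\psi$ with values in $[0,1]$, define the operator

$$\mathcal Mf(a,b)=\int_0^b(\varphi f)(a,b')\,db'+N\int_0^a(\psi f)(a',b)\,da',$$

and put $g[\varphi,\psi]=\mathcal M^d1$. This increases with $\varphi$ and $\psi$, and by induction $\mathcal M^m1\le(Na+b)^m$.

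By invariance we may place $X_2$ at $Q(0)$ and $X_N$ at $Q(S)$. Substitute $l=Q(-a)$, $r=Q(S+b)$ and $y=Q(z)$ in (9) and (14). The intervals of integration in (14) then have total length $V$. By (15),

$$V^dG_d(X_1,x_{next})=g[\varphi,\psi](A,B),$$

where $\varphi$ and $\psi$ are the harmonic means, over these intervals of $z$, of $\kappa(a+z,b+S-z)$ and $1-\kappa(a+z,b+S-z)$ respectively.

For $h\ge0$ write $\kappa_+=\kappa(a+h,b)$ and $\kappa_-=\kappa(a,b+h)$, and set

$$g=g[\kappa,1-\kappa],\qquad g_h^-=g[\kappa_-,1-\kappa_+],\qquad g_h^+=g[\kappa_+,1-\kappa_-].$$

Monotonicity gives $g_h^-\le g\le g_h^+$, and

$$g_h^-(A,B)\le V^dG_d(X_1,x_{next})\le g_h^+(A,B)\qquad\text{whenever }S\le h. \tag{16}$$

**The matching identity.** For any $f\ge0$, Fubini's theorem gives $\mathbb E\int_0^Bf(b)\,db=\mathbb Ef(B)$ and $N\,\mathbb E\int_0^Af(a)\,da=\mathbb Ef(A)$. Hence

$$\mathbb E\,\mathcal Mf(A,B)=\mathbb E\big[((\varphi+\psi)f)(A,B)\big].$$

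For the kernels $\kappa$ and $1-\kappa$ the operator preserves expectation, so

$$\mathbb E\,g(A,B)=1\qquad\text{for every }\xi. \tag{17}$$

A comparable cancellation among log-spacings underlies the unbiased elemental estimators of McRobie (2013b).

**Part (b).** Pointwise, $\kappa\to1$ as $\xi\to\infty$ and $\kappa\to0$ as $\xi\to-\infty$. By (16) with $h=S$ and dominated convergence, $d!\,G_d(X_1,x_{next})$ tends to $(B/V)^d$ and $(NA/V)^d$ respectively. Both $B$ and $NA$ are standard exponentials independent of $V$. In each limit, therefore, $\mathbb P(s>s_T)\to\mathbb Ee^{-\lambda V}=1/K$.

**Part (c).** Let $\|\cdot\|$ be the $L^1$ norm on the rectangle $0<Na<n$, $0<b<n$. Translating a monotone function with values in $[0,1]$ through $h$ changes its integral over an interval by at most $h$. Thus $\|\kappa_+-\kappa_-\|\le2nh$ for every $\xi$. Also $\|\mathcal Mf\|\le n\|\varphi f\|+n\|\psi f\|$.

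Let $e_m$ be the norm of the difference between the $m$-th iterates defining $g_h^+$ and $g_h^-$. These iterates are at most $(2n)^m$ on the rectangle. So $e_0=0$ and $e_{m+1}\le2ne_m+h(2n)^{m+2}$, whence

$$\|g_h^+-g_h^-\|\le d\,h\,(2n)^{d+1}. \tag{18}$$

Put $U=NA+B$. Condition on $(A,B)$ with $n-1\le U<n$, and take $h=nd/\lambda$. Each of the events

$$\{\lambda^dV^d<d!\,g_h^-\},\qquad\{s>s_T\},\qquad\{\lambda^dV^d<d!\,g_h^+\}$$

implies $\lambda^dV^d<d!\,U^d$, and hence $S\le V\le h$. By (16), each event is contained in the next.

The density of $(Z_1,\dots,Z_d)$ lies between $(N-1)!\,(1-NV)$ and $(N-1)!$, and the set $\{V<v\}$ has volume $v^d/(d!)^2$. It follows that

$$(1-Nh)\,g_h^-\ \le\ \frac{\lambda^d}{N-1}\,\mathbb P(s>s_T\mid A,B)\ \le\ g_h^+ .$$

The middle term differs from $g$ by at most $g_h^+-g_h^-+Nhn^d$. The density of $(A,B)$ is $Ne^{-U}\le Ne^{1-n}$. Integrating, summing over $n$, and using (17) and (18) gives

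$$\Big|\frac{\lambda^d}{N-1}\,\mathbb P(s>s_T)-1\Big|\le\frac{Nd}{\lambda}\sum_{n\ge1}n\,e^{1-n}\big(d\,(2n)^{d+1}+n^{d+2}\big).$$

The sum is finite and free of $\xi$. Since $K=(1+O(1/\lambda))\lambda^d/(N-1)$, this proves (c) for $\lambda\ge1$. For $\lambda<1$, both $T$ and $TP_\xi$ are bounded, and it suffices to enlarge $C_N$.

**Part (d).** Here $V=S=Z_1$ has rate 2, $U=3A+B$ and $K=(\lambda+2)/2$.

The translation bound gives $g_S^-\ge g-4S$. By (16), the prediction is exceeded whenever $S<g/(\lambda+4)$. Using $1-e^{-2v}\ge2v-2v^2$, Eqn. (17) and $\mathbb Eg^2\le\mathbb EU^2=6$,

$$TP_\xi\ge\frac{\lambda+2}{\lambda+4}\Big(1-\frac6{\lambda+4}\Big)\ge1-\frac8{\lambda+4}\ge1-\frac{16}T.$$

For the upper bound take $h=U/\lambda$. An exceedance implies $S\le h$, and hence $\lambda S<g_h^+$. So $\mathbb P(s>s_T)\le(2/\lambda)\,\mathbb Eg_h^+$, where

$$g_h^+-g=\int_0^B\big[\kappa(A+h,b)-\kappa(A,b)\big]db+3\int_0^A\big[\kappa(a,B)-\kappa(a,B+h)\big]da .$$

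Given $B$ and $v>0$, the values of $A$ with $A<v\le A+h$ form an interval. If its left end is $a_0$, its length is at most $(3a_0+B)/\lambda$. Its probability is thus at most

$$3e^{-3a_0}(3a_0+B)/\lambda\le3(B+1/e)/\lambda.$$

Integrate this over $v$ against the increments of $\kappa(v,b)$, whose total is at most 1. The first term of $g_h^+-g$ is seen to have expectation at most $3\,\mathbb E[B(B+1/e)]/\lambda=3(2+1/e)/\lambda$.

In the same way, $\mathbb P(B<v\le B+h\mid A)\le(3A+1/e)/\lambda$, and the second term has expectation at most $(2+1/e)/\lambda$. The two together are below $10/\lambda$, so

$$TP_\xi\le\Big(1+\frac2\lambda\Big)\Big(1+\frac{10}\lambda\Big)=\frac{T(T+16)}{(T-4)^2}.\qquad∎$$
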